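\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Sh}{\widehat\Sigma}

\title{A Short Proof of the Bayes Error Scaling Law\\ in a Two-Level Gaussian Model of Pretraining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A representation learned from finitely many samples limits the accuracy of every classifier built on it. Patel, Lee, Confavreux and Saxe quantified this limit for PCA pretraining on Gaussian data whose covariance has two distinct eigenvalues, with labels given by a linear teacher in the high-variance subspace. For a large ratio $\alpha$ of samples to dimensions, they found that the Bayes error is an explicit multiple of $\alpha^{-1/2}$, up to $O(\alpha^{-1})$. We give a short elementary proof of this law. The Bayes error is determined by the distance from the teacher to the learned subspace, and a one-line matrix identity reduces that distance to the length of a single conditionally Gaussian vector. No perturbation series, principal angles, Davis--Kahan theorem or self-averaging assumption is needed. The proof covers every teacher in the high-variance subspace that is independent of the pretraining data, and gives an explicit finite-size bound for $\alpha>25$.
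\end{abstract}

\section{Introduction}

Many learning pipelines fit a representation to unlabelled data, freeze it, and then train a predictor on top. Information discarded in the first stage cannot be restored later. The rate at which this loss falls with the amount of pretraining data therefore constrains both supervised finetuning (SFT) and reinforcement learning (RL).

Patel et al.~\cite{patel} study this question in a solvable model of multistage training. A fraction $\rho$ of the input directions carry signal and have variance $1$, and the rest have variance $\Delta<1$. Pretraining keeps the leading fraction $\rho$ of the principal components, using $\alpha$ samples per dimension. Their principal analytical result is that, in high dimension and for an isotropic teacher in the signal subspace, the Bayes error at large $\alpha$ is
\begin{equation}\label{eq:law}
e_B(\alpha)=\frac{\Delta\sqrt{1-\rho}}{\pi(1-\Delta)}\,\alpha^{-1/2}+O(\alpha^{-1}).
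\end{equation}
Their derivation follows the rotation of the whole learned subspace and then averages over the teacher.

\paragraph{Contributions.}
We work in the same model and follow only the teacher vector.
\begin{itemize}
\item We prove a deterministic inequality, \eqref{eq:det}, that gives the Bayes error up to a term quadratic in the covariance estimation error. It needs no smallness assumption, and its only spectral input is the min--max principle.
\item We deduce \eqref{eq:law}, with the same constant and remainder, from a chi-square tail bound (Theorem~\ref{thm:main}). The result holds in finite dimension for $\alpha>25$ and for every signal-subspace teacher independent of the pretraining data.
\end{itemize}
The complete proof consists of Section~\ref{sec:geometry}, a substitution in Section~\ref{sec:results}, and two standard estimates proved in Appendix~\ref{app:gauss}. Appendix~\ref{app:limit} is a supplement that the proof does not use. It shows that the high-dimensional limit exists for large $\alpha$, and that its remainder in \eqref{eq:law} is in fact $O(\alpha^{-3/2})$.

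\section{Related Work}

\paragraph{Errors caused by a learned representation.}
The only earlier proof of \eqref{eq:law} that we know is in the appendix of \cite{patel} on the representation-limited error. It quotes the Rayleigh--Schr\"odinger expansion of the PCA projector and a covariance concentration theorem. It converts an off-diagonal block of the projector into a sum over principal angles, controls these angles by the Davis--Kahan theorem~\cite{dk}, and invokes self-averaging. It then expands a pseudoinverse formula for the Bayes classifier in the same angles. We keep its two endpoints: Gaussian conditioning, and the observation that the signal--noise block of the sample covariance sets the constant. The steps between them are replaced by \eqref{eq:sandwich} and \eqref{eq:identity} below.

For regression, Green and Romanov~\cite{gr} use resolvent methods to find exact limiting biases of PCA under general covariances. Two of their biases are the squares of the two norms in \eqref{eq:sandwich}. Njaradi et al.~\cite{nj} analyse PCA followed by a linear probe in a spiked model. Tinati and Tu~\cite{tt} give fixed-dimension asymptotics for general pretraining losses, measuring representation error by a distance to a subspace, as we do.

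\paragraph{Perturbation of spectral projectors.}
The first-order change of a spectral projector is classical, and we do not claim it as new. Koltchinskii and Lounici~\cite[Lemma~1]{kl} obtain it with a quadratic remainder from a contour integral and a Neumann series. Rei\ss{} and Wahl~\cite{rw} and Wahl~\cite{wahl} treat general spectra by an algebraic calculus of eigenprojectors, and our identity is in that spirit. It can be so short because a covariance with two eigenvalues is an affine function of a projector. We also borrow a standard device from operator algebras: a self-adjoint element near a projection can be rounded to a nearby projection that commutes with the element (see, e.g.,~\cite{lin}).

\section{Setup}\label{sec:setup}

\subsection*{Pretraining}
Fix $0<\rho<1$ and $0<\Delta<1$, and put $g=1-\Delta$. Let $M_s$ be the orthogonal projector onto a \emph{signal subspace} of $\mathbb R^D$ of dimension $\rho D$, let $M_n=I-M_s$, and set
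\[
\Sigma=M_s+\Delta M_n=I-gM_n .
\]
The data matrix $X$ has $N=\alpha D$ independent $\mathcal N(0,\Sigma)$ rows, and $\Sh=X^\top X/N$. Pretraining returns the orthogonal projector $P$ onto the span of $\rho D$ leading eigenvectors of $\Sh$. We write $Q=I-P$.

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The inner product $u^\top\Sigma v$ defines a second norm $\|\cdot\|_\Sigma$, which satisfies
\begin{equation}\label{eq:norms}
\sqrt\Delta\,\|v\|\le\|v\|_\Sigma\le\|v\| .
\end{equation}
Equality holds on the left for $v\in\Ran M_n$ and on the right for $v\in\Ran M_s$.

\subsection*{Finetuning}
The \emph{teacher} is a unit vector $w$ with $M_nw=0$, either deterministic or independent of $X$. The isotropic teacher of \cite{patel} is a special case, since rescaling $w$ changes no label. A fresh input $x\sim\mathcal N(0,\Sigma)$ has label $\sgn(w^\top x)$, but the learner sees only $Px$. No finetuning procedure can do better than the Bayes error
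\[
e_B=\inf_f\ \Pr_x\bigl(f(Px)\ne\sgn(w^\top x)\bigr),
\]
where $f$ ranges over all measurable classifiers and $X,w$ are held fixed. The high-dimensional limit is $D\to\infty$ at fixed $\alpha,\rho,\Delta$. Constants in $O(\cdot)$ depend only on $\rho$ and $\Delta$.

\section{Geometry of the Bayes Error}\label{sec:geometry}

Throughout this section $X$ and $w$ are fixed. Let $u$ be the point of $\Ran P$ nearest to $w$ in the norm $\|\cdot\|_\Sigma$. Then $(w-u)^\top x$ is uncorrelated with $Px$, hence independent of it. Given $Px$, the variable $w^\top x$ is therefore Gaussian with mean $u^\top x$, so $\sgn(u^\top x)$ is an optimal classifier.

Let $\theta\in[0,\pi/2]$ be the angle between $w$ and $u$ in the $\Sigma$ inner product, with $\theta=\pi/2$ if $u=0$. Rotational symmetry of a standard planar Gaussian gives $e_B=\theta/\pi$; this is Sheppard's formula. Since $\|w\|_\Sigma=1$,
\[
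\sin(\pi e_B)=\min_{v\in\Ran P}\|w-v\|_\Sigma .
\]
The Euclidean distance from $w$ to $\Ran P$ is $\|Qw\|$. Using \eqref{eq:norms} for a lower bound and $v=Pw$ for an upper bound, we get
\begin{equation}\label{eq:sandwich}
\sqrt\Delta\,\|Qw\|\ \le\ \sin(\pi e_B)\ \le\ \|Qw\|_\Sigma .
\end{equation}
The two sides would be equal if $Qw$ lay in $\Ran M_n$. We now show that it nearly does.

\subsection{Rounding the sample covariance}

Since $M_n=(I-\Sigma)/g$, consider its empirical version and the error in it:
\[
B=\frac{I-\Sh}{g},\qquad \delta=\|B-M_n\|=\frac{\|\Sh-\Sigma\|}{g}.
\]
We have $M_n-\delta I\preceq B\preceq M_n+\delta I$. By the min--max principle (Weyl's inequality), the $\rho D$ smallest eigenvalues of $B$ are within $\delta$ of $0$, and the others are within $\delta$ of $1$. Replacing them by $0$ and $1$ respectively turns $B$ into $Q$. Hence
\[
QB=BQ,\qquad \|Q-B\|\le\delta,\qquad \|Q-M_n\|\le2\delta .
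\]
Because $M_nw=0$, we also have $\|Bw\|\le\delta$ and $\|Qw\|\le2\delta$.

Put $h=M_nBw=-M_n\Sh w/g$. The relations $Q^2=Q$ and $QB=BQ$ give the identity
\begin{equation}\label{eq:identity}
\boxed{\,Qw-h=(Q-B)\,Qw+(Q-M_n)\,Bw\,.}
\end{equation}
Each term on the right has norm at most $2\delta^2$, so
\begin{equation}\label{eq:close}
\|Qw-h\|\le4\delta^2 .
\end{equation}

As $h\in\Ran M_n$, we have $\|h\|_\Sigma=\sqrt\Delta\,\|h\|$. By \eqref{eq:norms} and \eqref{eq:close}, both ends of \eqref{eq:sandwich} are within $4\delta^2$ of this number, and hence so is $s=\sin(\pi e_B)$. Finally, $s\le\|Qw\|\le2\delta$ and $0\le\arcsin s-s\le s^2$ on $[0,1]$, so $\pi e_B$ is within $4\delta^2$ of $s$. For every dataset, therefore,
\begin{equation}\label{eq:det}
\boxed{\ \Bigl|\,\pi e_B-\frac{\sqrt\Delta}{g}\,\|M_n\Sh w\|\,\Bigr|\ \le\ \frac{8}{g^2}\,\|\Sh-\Sigma\|^2 .\ }
\end{equation}

\section{Results}\label{sec:results}

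\paragraph{The Bayes error decays as the inverse square root of the sample ratio.}
Inserting the typical sizes of the two norms in \eqref{eq:det} gives the scaling law.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:setup}, let $\alpha=N/D>25$, and let $w$ be any unit teacher in the signal subspace that is independent of $X$. With probability at least $1-6e^{-(1-\rho)D/(8\alpha)}$,
\[
\Bigl|\,e_B-\frac{\Delta\sqrt{1-\rho}}{\pi(1-\Delta)}\,\alpha^{-1/2}\Bigr|\ \le\ \frac{255}{(1-\Delta)^2\,\alpha}.
\]
\end{theorem}

\begin{proof}
Appendix~\ref{app:gauss} shows that, with the stated probability,
\begin{equation}\label{eq:gauss}
\|\Sh-\Sigma\|\le\frac{10}{\sqrt\alpha}
\qquad\text{and}\qquad
\Bigl|\,\|M_n\Sh w\|-\sqrt{\frac{\Delta(1-\rho)}{\alpha}}\,\Bigr|\le\frac1\alpha .
\end{equation}
By \eqref{eq:det}, the quantity to be bounded is then at most $801/(\pi g^2\alpha)$, and $801/\pi<255$.
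\end{proof}

The failure probabilities are summable in $D$. Almost surely, then, the bound holds for all large $D$, and both $\liminf_D e_B$ and $\limsup_D e_B$ satisfy \eqref{eq:law}. Since $0\le e_B\le1/2$, the same is true of the average of $e_B$ over data and teacher.

\paragraph{The variance and overlap laws follow by squaring.}
On the way to \eqref{eq:law}, Patel et al.\ expand the recoverable teacher variance $\chi=\|u\|_\Sigma^2$ and the overlap $t_s=\Tr(PM_s)/D$. Here both expansions are consequences. For $\alpha>25$, with probability tending to one as $D\to\infty$,
\begin{equation}\label{eq:cor}
1-\chi=\frac{(1-\rho)\Delta^2}{g^2\alpha}+O(\alpha^{-3/2}),
\qquad
1-\frac{t_s}{\rho}=\frac{(1-\rho)\Delta}{g^2\alpha}+O(\alpha^{-3/2}).
\end{equation}
The first follows from Theorem~\ref{thm:main} and $1-\chi=\sin^2(\pi e_B)$. For the second, $1-t_s/\rho$ is the average of $\|Qw\|^2$ over an orthonormal basis of the signal subspace. A union bound gives \eqref{eq:gauss} for all $\rho D$ basis vectors, and \eqref{eq:close} then gives $\|Qw\|=g^{-1}\sqrt{\Delta(1-\rho)/\alpha}+O(\alpha^{-1})$ for each.

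\section{Discussion}

Each factor in \eqref{eq:law} has its own place in the proof. The teacher field has a chance sample covariance with the noise coordinates, of length $\sqrt{\Delta(1-\rho)/\alpha}$. Dividing by the gap $1-\Delta$ gives the length of the part of the teacher that PCA misses. That part points almost entirely along noise directions, which contributes another $\sqrt\Delta$. The factor $1/\pi$ converts an angle into a probability.

\textbf{Limitations}: The argument relies on Gaussian inputs, exactly two population eigenvalues, a representation of the same dimension as the signal subspace, and a teacher in that subspace. All of these are also assumed in \cite{patel}. As there, the remainder is not uniform as $\Delta\to1$. The numerical constants are not optimized, so the finite-size bound is informative only for very large $\alpha$. We make no claim about the approximate SFT and RL dynamics of \cite{patel}, the finite-$\alpha$ trace formulas used to close them, or the findings on compute allocation.

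\appendix

\section{Derivation of the Gaussian Estimates}\label{app:gauss}

Both estimates in \eqref{eq:gauss} are standard. Let $Y_k$ denote the average of the squares of $k$ independent standard Gaussians. We use the Chernoff bound \cite[Chapter~2]{wain}
\begin{equation}\label{eq:chernoff}
\Pr(|Y_k-1|\ge t)\le2e^{-kt^2/8},\qquad 0<t<1 .
\end{equation}

\subsection{The covariance error}
This is the usual net argument \cite[Chapter~4]{versh}. Put $E=\Sh-\Sigma$, and let $V$ be a maximal $1/4$-separated subset of the unit sphere. Comparing volumes gives $|V|\le9^D$. Every unit vector is within $1/4$ of $V$, and such a move changes the quadratic form of $E$ by at most $\|E\|/2$. Thus $\|E\|\le2\max_{v\in V}|v^\top Ev|$.

Each $v^\top Ev$ is distributed as $\|v\|_\Sigma^2(Y_N-1)$, with $\|v\|_\Sigma\le1$. Taking $t=5\alpha^{-1/2}<1$ in \eqref{eq:chernoff},
\[
\Pr\bigl(\|E\|>10\alpha^{-1/2}\bigr)\le2\cdot9^De^{-25D/8}\le2e^{-D/8}.
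\]

\subsection{The teacher--noise covariance}
Condition on $w$ and let $k=(1-\rho)D$. The vector $z=Xw$ is standard Gaussian in $\mathbb R^N$. It is independent of $XM_n$, because $M_n\Sigma w=0$. Given $z$, the vector $M_n\Sh w=(XM_n)^\top z/N$ therefore has law $\mathcal N(0,\Delta\|z\|^2M_n/N^2)$. Hence
\[
\|M_n\Sh w\|\ \overset{d}{=}\ \sqrt{\frac{\Delta(1-\rho)}{\alpha}}\ \sqrt{Y_N\,Y_k},
\]
with $Y_N$ and $Y_k$ independent. Take $t=\alpha^{-1/2}$ in \eqref{eq:chernoff}. Outside an event of probability at most $4e^{-k/(8\alpha)}$, both $Y_N$ and $Y_k$ lie in $[1-t,1+t]$, and so does their geometric mean. This gives the second estimate in \eqref{eq:gauss}.

The two failure probabilities sum to at most $6e^{-k/(8\alpha)}$, which completes the proof of Theorem~\ref{thm:main}.

\section{Existence and Refinement of the High-Dimensional Limit}\label{app:limit}

The derivation in \cite{patel} treats the Bayes error as having a deterministic limit. Theorem~\ref{thm:main} does not need this, since it bounds all limit points. For completeness we show that the limit exists at large $\alpha$. The same argument sharpens the remainder.

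\begin{proposition}
In the model of Section~\ref{sec:setup}, let $\alpha\ge900/g^2$. As $D\to\infty$, $e_B$ converges in probability to a constant $e_B(\alpha)$ that does not depend on the teacher, and
\[
e_B(\alpha)=\frac{\Delta\sqrt{1-\rho}}{\pi(1-\Delta)}\,\alpha^{-1/2}+O(\alpha^{-3/2}).
\]
\end{proposition}

We use one published fact. Write $X=Z\Sigma^{1/2}$ with $Z$ standard Gaussian, and let $W=Z^\top Z/N$. \emph{For each fixed noncommutative polynomial $p$, the trace $D^{-1}\Tr p(W,M_s)$ converges in probability to a polynomial in $1/\alpha$ and $\rho$.} Indeed, $W$ and $M_s$ are asymptotically free \cite{voi,cs}, the Marchenko--Pastur limit of $W$ has $j$th free cumulant $\alpha^{1-j}$, and the moment--cumulant formula applies~\cite{ns}.

\begin{proof}
The law of $X$ is invariant under orthogonal maps of the signal subspace. The law of $e_B$ is thus the same for all teachers, and we may take $w$ uniform on the unit sphere of that subspace. We work on the event $\delta\le10/(g\sqrt\alpha)\le1/3$, which depends only on $X$ and has probability tending to one.

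For a fixed matrix $K$, the variable $w^\top Kw$ has mean $\Tr(M_sK)/(\rho D)$ and variance at most $2\|K\|^2/(\rho D)$. Moreover $\|B\|\le4/3$, and $B$ is a polynomial in $W$ and $M_s$, since $\Sigma^{1/2}=M_s+\sqrt\Delta\,M_n$. So for each fixed $p$,
\begin{equation}\label{eq:poly}
w^\top p(B,M_n)\,w\ \text{ converges in probability to a polynomial in }1/\alpha .
\end{equation}

Put $T=PM_nP$, so that $\|T\|=\|(M_n-Q)P\|^2\le4\delta^2\le4/9$. The nearest point $u$ of Section~\ref{sec:geometry} satisfies $P\Sigma(w-u)=0$, that is, $(I-gT)u=Pw$. Hence
\begin{equation}\label{eq:series}
\chi=w^\top\Sigma u=w^\top u=\sum_{j\ge0}g^j\,w^\top T^jPw .
\end{equation}
The spectrum of $B$ lies in $[-\frac13,\frac13]\cup[\frac23,\frac43]$, and $P=\phi(B)$, where $\phi$ is $1$ on the first interval and $0$ on the second. Truncate \eqref{eq:series} and approximate $\phi$ uniformly by a polynomial. For every $\eta>0$, this places $\chi$ within $\eta$ of a quantity of the form \eqref{eq:poly}, uniformly in $D$. The limits of these quantities are Cauchy as $\eta\to0$. Therefore $\chi$ converges in probability to a constant $\chi(\alpha)$, and $e_B$ converges to $e_B(\alpha)=\pi^{-1}\arcsin\sqrt{1-\chi(\alpha)}$.

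For the remainder, fix a polynomial $q$ with $q(0)=1$ and $q(1)=0$ whose first three derivatives vanish at $0$ and $1$. Then $\|P-q(B)\|=O(\delta^4)$, and the terms of \eqref{eq:series} with $j\ge2$ sum to $O(\delta^4)$. Thus
\[
\chi=w^\top\bigl(q(B)+g\,q(B)M_nq(B)\bigr)w+O(\alpha^{-2}).
\]
By \eqref{eq:poly}, $\chi(\alpha)$ equals a fixed polynomial in $1/\alpha$ up to $O(\alpha^{-2})$. Comparison with \eqref{eq:cor} identifies its first two coefficients, giving
\[
1-\chi(\alpha)=\frac{(1-\rho)\Delta^2}{g^2\alpha}+O(\alpha^{-2}).
\]
Taking the square root and the arcsine proves the expansion.
\end{proof}

\end{document}
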